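# SEMISTOCHASTIC DECOMPOSITION AND THE COMPLEXITY OF GAMES WITH INFORMATION LAG

Claude

*Autonomous unpublished manuscript*

We ask how many payoff evaluations are needed to solve a finite two-person zero-sum game without chance moves. Moves are made and disclosed according to a fixed schedule, and each player's moves are disclosed in the order in which they were made. The payoff is an arbitrary function with values in $[0,1]$. For a fixed number of moves and a fixed precision $\varepsilon<1/4$, deterministic methods must inspect a constant fraction of all plays. The randomized complexity, up to a power of the logarithm of the number of plays, is the size of the largest game of perfect information that remains after deleting some moves. A semistochastic decomposition attains this bound. For rounds of simultaneous moves disclosed at once, any exponent of $1/\varepsilon$ above 2 suffices. For general schedules the worst exponent grows linearly with the number of moves.

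## 1. INTRODUCTION

Tran Quoc Chien [1] proposed a decomposition method for the problem

$$\sup_{x\in X}\inf_{y\in Y}S(x,y) \tag{1}$$

in which the master problem receives a best response and a random point at each iteration. He proved that it stops with probability 1, assuming neither convexity nor differentiability, and he stressed the need for an efficient method in this generality. His proof shows no gain from the random points. Until the method stops, the best responses stay a fixed distance apart, which already forces termination. We ask when random sampling does reduce the work, and by how much.

Two extreme cases are understood. For (1) on finite sets, and for nested sup-inf problems of fixed depth, randomization saves only a constant factor [2, 3]. For an $a\times b$ matrix game in mixed strategies, Grigoriadis and Khachiyan [4] need only $O(\varepsilon^{-2}(a+b)\ln(a+b))$ entries, while deterministic methods need a constant fraction of the matrix (see also [5]). The two cases differ only in whether the second player sees the move of the first. Between them lie the games with information lag, studied by Scarf and Shapley [6].

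We use the following model. There are $d$ moves. Move $e$ belongs to the maximizing player I or to the minimizing player II and has $b_e$ possible values. A fixed *schedule* lists $2d$ events: each move is first *made* and later *disclosed* to the opponent. **The moves of each player are disclosed in the order in which they were made.** A move that stays secret is disclosed after all moves have been made. The players forget nothing, and there are no chance moves.

The payoff $S$ maps the $B=\prod_e b_e\ge 2$ plays to $[0,1]$, and $s^*$ denotes the value in mixed strategies. Let $R(\varepsilon)$ be the least number of evaluations of $S$ with which a randomized algorithm finds $s^*$ within $\varepsilon$, with probability at least $2/3$ for every $S$. Let $D(\varepsilon)$ be the corresponding deterministic number.

A set of moves is a *chain* if, of any two of its moves, the earlier is known to the player who makes the later. A chain by itself forms a game of perfect information. Put

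$$\Lambda=\max_{\text{chains }C}\ \prod_{e\in C}b_e .$$

Our main result (Theorems 1 and 2) is that, for every schedule and every $0<\varepsilon<1/4$,

$$c_d\Lambda\le R(\varepsilon)\le C_d\,\Lambda\,\varepsilon^{-4d-2}\ln^{2d}B,\qquad c_dB\le D(\varepsilon)\le B, \tag{2}$$

where the positive constants depend only on $d$. Within the same randomized bound, each player can play an $\varepsilon$-optimal strategy.

For example, let each player choose among $b$ options in each of $H$ rounds, and let a move be disclosed after $\ell\le H-1$ further rounds. Then $B=b^{2H}$ and $\Lambda=b^H$. The guarantees for the sequence form [7] and for the general sampling methods [8, 9] grow at least linearly with the number of pairs of an information set and an action. Here this number is of order $b^{2H-1-\ell}$. For fixed $H$ and $\varepsilon$, (2) replaces it by $b^H$ times a power of $\ln b$. When $\ell=0$ this can also be obtained by nesting the method of [4]. When $1\le\ell\le H-2$ there are no proper subgames, and we know of no earlier bound of this order.

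Section 4 treats the precision. For $H$ rounds of simultaneous moves disclosed at once, we prove $R(\varepsilon)\le C_\kappa^H\Lambda\varepsilon^{-\kappa}$ for every $\kappa>2$. Pruning methods for such trees are known [10, 11], but to our knowledge they have no such worst-case guarantee. For general schedules we show that the exponent of $1/\varepsilon$ in (2) must grow linearly with $d$. We finish with Lipschitz payoffs on cubes.

The scheme builds on earlier ideas. Decomposition by distributions of hidden moves and vectors of conditional values is used in [12], and continuing from a randomly chosen iteration is used in [13]. Sampling one player's moves while enumerating the other's comes from [8], and nested empirical distributions come from [14]. The new point is to pass between an upper and a lower procedure and to resample the undisclosed moves at each passage. This confines full enumeration to a chain.

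## 2. DECOMPOSITION SCHEME

Suppose that $k$ events have occurred. Moves that have been made but not disclosed are *pending*. Let $h$ be the values of the disclosed moves, and let $u$ and $v$ be the tuples of pending moves of I and II, oldest first. A *plan* prescribes each remaining move of a player as a function of the opposing moves disclosed between event $k$ and that move. Given $h$, a pair $(u,\alpha)$ for I and a pair $(v,\beta)$ for II, where $\alpha,\beta$ are plans, determine the play.

For distributions $p$ of $u$ and $q$ of $v$, put

$$F_k(h,p,q)=\max_{\pi}\min_{\pi'}\mathsf E\,S .$$

Here $(u,\alpha)\sim\pi$ and $(v,\beta)\sim\pi'$ are independent, and $\pi,\pi'$ range over the laws with marginals $p,q$. The maximum and minimum commute by the minimax theorem. We have $F_0=s^*$ and $F_{2d}(h)=S(h)$.

We write $p(z)$ for the probability that the first coordinate of $u$ is $z$, and $p^z$ for the conditional law of the other coordinates. For a kernel $\sigma(x\mid u)$, the law of $(u,x)$ is $p\otimes\sigma$. Finally, $\langle p,g\rangle=\sum_u p(u)g(u)$. Every definition and statement below has a *mirror image*, obtained by exchanging the players and replacing $S$ by $1-S$.

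Fix a positive integer $T$. The *thinning* $\hat p$ of a law $p$ of $(z_1,\dots,z_r)$ is obtained by replacing every conditional law $p(z_t\mid z_1,\dots,z_{t-1})$ by the empirical law of $T$ draws from it. All draws are independent. Each conditional law of $\hat p$ has at most $T$ atoms.

The scheme has two recursive procedures. The procedure $\mathrm{Low}_k(h,p,q)$ returns a random function $f:\operatorname{supp}q\to[0,1]$. The procedure $\mathrm{Up}_k(h,p,q)$ is its mirror image with the output subtracted from 1, so it returns a function $g:\operatorname{supp}p\to[0,1]$. It is enough to describe Low. Every call uses fresh randomness.

*Initiation:* Put $\rho=\sqrt{\ln B/(2T)}$ and $\eta=4\rho$. Call $\mathrm{Low}_0$ with empty $h,u,v$.

*Recursion:* If $k=2d$, return $S(h)$. Otherwise proceed according to event $k+1$.

(i) *A move of I is disclosed.* Draw $z$ with probability $p(z)$ and return $\mathrm{Low}_{k+1}(hz,p^z,q)$.

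(ii) *A move of II is disclosed.* For every $z$ with $q(z)>0$, put $f(z,\cdot)=\mathrm{Low}_{k+1}(hz,p,q^z)$. Return $f$.

(iii) *II makes a move $y$.* For $t=1,\dots,T$ put

$$\tau_t(y\mid v)\propto\exp\Big(-\eta\sum_{s<t}f_s(v,y)\Big),\qquad f_t=\mathrm{Low}_{k+1}(h,p,q\otimes\tau_t).$$

Return $f(v)=\min_y\frac1T\sum_t f_t(v,y)$.

(iv) *I makes a move $x$.* Draw a thinning $\hat p$ of $p$. For $t=1,\dots,T$ put

$$\sigma_t(x\mid u)\propto\exp\Big(\eta\sum_{s<t}g_s(u,x)\Big),\qquad g_t=\mathrm{Up}_{k+1}(h,\hat p\otimes\sigma_t,q).$$

Draw $t$ uniformly from $\{1,\dots,T\}$ and return $\mathrm{Low}_{k+1}(h,\hat p\otimes\sigma_t,q)$.

**Remark 1.** On $N$ actions and any sequence of $T$ loss vectors in $[0,1]^N$, exponential weights have regret at most $\eta^{-1}\ln N+\eta T/8$ [15, Theorem 2.2]. Since $N\le B$, steps (iii) and (iv) always satisfy

$$\langle q,f\rangle\ge\frac1T\sum_t\langle q\otimes\tau_t,f_t\rangle-\rho, \tag{3}$$

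$$\frac1T\sum_t\langle\hat p\otimes\sigma_t,g_t\rangle\ge\frac1T\sum_t\langle\hat p\otimes\sigma,g_t\rangle-\rho\quad\text{for every kernel }\sigma. \tag{4}$$

**Lemma 1.** If event $k+1$ discloses a move of I, then

$$F_k(h,p,q)=\sum_z p(z)F_{k+1}(hz,p^z,q).$$

If I makes a move at event $k+1$, then

$$F_k(h,p,q)=\max_\sigma F_{k+1}(h,p\otimes\sigma,q).$$

*Proof.* In the first case, a plan of II is a family $(\beta_z)$ of plans at level $k+1$. The laws of the pairs $(v,\beta_z)$ can be prescribed separately, by making the $\beta_z$ independent given $v$. The conditional laws of $\pi$ given $z$ can also be prescribed separately. So the problem splits into a sum over $z$.

In the second case, a plan of I consists of a value $x$ and a plan at level $k+1$. Choosing $\pi$ therefore means choosing $\sigma$ and then a law with marginal $p\otimes\sigma$. □

**Lemma 2.** If I has $r$ pending moves, then

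$$\mathsf E\,F_k(h,\hat p,q)\ge F_k(h,p,q)-r\rho .$$

*Proof.* Let $\pi$ be optimal for $F_k(h,p,q)$, and let $\pi_u$ be its conditional law of the plan given $u=(z_1,\dots,z_r)$. We let I use $\pi_u$ also when $u\sim\hat p$.

Let $w_1$ be the tuple of remaining moves that II makes before $z_1$ is disclosed. For $2\le t\le r$, let $w_t$ be the tuple he makes between the disclosures of $z_{t-1}$ and $z_t$. No later move of I is disclosed before $z_r$. Hence a plan of II consists of functions $w_t(z_1,\dots,z_{t-1})$ and, for each $u$, a plan for the time after $z_r$ is disclosed.

Let $\Psi_r(v,w_1,z_1,\dots,w_r,z_r)\in[0,1]$ be the least expected payoff against $\pi_u$ over these last plans. Define recursively

$$\Psi_{t-1}=\min_{w_t}\sum_{z_t}p(z_t\mid z_1,\dots,z_{t-1})\,\Psi_t .$$

Define $\hat\Psi_t$ in the same way from the empirical laws, starting with $\hat\Psi_r=\Psi_r$. These recursions compute best responses of II, so

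$$\langle q,\Psi_0\rangle=F_k(h,p,q),\qquad\langle q,\hat\Psi_0\rangle\le F_k(h,\hat p,q).$$

Let $\Delta_t$ be the maximum of

$$\sum_{z_t}(p-\hat p)(z_t\mid z_1,\dots,z_{t-1})\,\Psi_t$$

over the remaining arguments of $\Psi_t$. Backward induction gives $\Psi_0-\hat\Psi_0\le\Delta_1+\dots+\Delta_r$.

The functions $\Psi_t$ are not random. Thus $\Delta_t$ is a maximum of at most $B$ deviations from the mean of averages of $T$ independent variables in $[0,1]$. By Hoeffding's lemma, $\mathsf E\Delta_t\le\lambda^{-1}\ln B+\lambda/(8T)$ for every $\lambda>0$. The best $\lambda$ gives $\mathsf E\Delta_t\le\rho$. □

**Lemma 3.** Let $\bar f=\mathsf E\,\mathrm{Low}_k(h,p,q)$. If $u\sim p$, then I has a randomized rule whose expected payoff is at least $\bar f(v)$ against every $v\in\operatorname{supp}q$ and every plan of II. Consequently,

$$\langle q',\bar f\rangle\le F_k(h,p,q')\quad\text{whenever }\operatorname{supp}q'\subset\operatorname{supp}q. \tag{5}$$

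*Proof.* We construct the rule by backward induction on $k$. The case $k=2d$ is trivial.

In cases (i) and (ii), I observes the disclosed value $z$ and continues with the rule for $(hz,p^z,q)$ or $(hz,p,q^z)$, respectively. The claim follows from the induction hypothesis, after averaging over $z$ in case (i).

In case (iii), I runs the loop, draws $t$ uniformly, and continues with the rule for $(h,p,q\otimes\tau_t)$. These random choices are independent of $u$. The plan of II fixes his move $y$, and $(v,y)\in\operatorname{supp}(q\otimes\tau_t)$ because $\tau_t$ is positive. By induction the expected payoff is at least

$$\mathsf E\,\frac1T\sum_t f_t(v,y)\ge\bar f(v).$$

In case (iv), consider the experiment of drawing $\hat p$ and then $u\sim\hat p$. In this experiment $u$ has law $p$. Player I draws $\hat p$ from its conditional law given his actual tuple $u$. Explicitly, at each prefix of $u$ he sets one of the $T$ draws equal to the next coordinate of $u$ and makes all other draws as usual.

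He then runs the loop, draws $t$ uniformly, plays $x\sim\sigma_t(\cdot\mid u)$, and continues with the rule for $(h,\hat p\otimes\sigma_t,q)$. Given $\hat p$ and $\sigma_t$, the pair $(u,x)$ has law $\hat p\otimes\sigma_t$. So the induction hypothesis applies, and averaging gives the bound $\bar f(v)$.

The rule defines an admissible law $\pi$ for $F_k(h,p,q')$, which proves (5). □

**Lemma 4.** If $j$ moves remain to be made after event $k$, then

$$\mathsf E\,\langle q,\mathrm{Low}_k(h,p,q)\rangle\ge F_k(h,p,q)-\varepsilon_j,\qquad \varepsilon_j=(2^j-1)d\rho .$$

*Proof.* We prove the statement and its mirror image together, by backward induction on $k$. There is no error at $k=2d$. Cases (i) and (ii) follow from Lemma 1 and its mirror image.

In case (iii), inequality (3), the induction hypothesis and the mirror image of Lemma 1 give

$$\mathsf E\langle q,f\rangle\ge\frac1T\sum_t\mathsf E\,F_{k+1}(h,p,q\otimes\tau_t)-\varepsilon_{j-1}-\rho\ge F_k(h,p,q)-\varepsilon_j .$$

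In case (iv), condition on $\hat p$, and let $\sigma$ attain the maximum in Lemma 1 for $F_k(h,\hat p,q)$. Then

$$\begin{aligned}
\mathsf E\langle q,f\rangle
&\ge\frac1T\sum_t\mathsf E\,F_{k+1}(h,\hat p\otimes\sigma_t,q)-\varepsilon_{j-1}\\
&\ge\frac1T\sum_t\mathsf E\,\langle\hat p\otimes\sigma_t,g_t\rangle-2\varepsilon_{j-1}\\
&\ge\frac1T\sum_t\mathsf E\,\langle\hat p\otimes\sigma,g_t\rangle-2\varepsilon_{j-1}-\rho\\
&\ge F_k(h,\hat p,q)-2\varepsilon_{j-1}-\rho .
\end{aligned}$$

The first two lines use the induction hypothesis for Low and for Up. The third uses (4). The fourth uses the mirror image of (5), applied conditionally on the first $t-1$ iterations. It applies because $\operatorname{supp}(\hat p\otimes\sigma)\subset\operatorname{supp}(\hat p\otimes\sigma_t)$.

Now average over $\hat p$ and apply Lemma 2 with $r\le d-1$. The total error is at most $2\varepsilon_{j-1}+d\rho=\varepsilon_j$. □

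**Lemma 5.** Every run of $\mathrm{Low}_0$ evaluates $S$ at most $(2T^2)^d\Lambda$ times.

*Proof.* The evaluations are the leaves of the recursion tree. The *type* of a leaf is the sequence of procedure names, Low or Up, at levels $0,\dots,2d$ on the path to it. The name can change only when a move is made, so there are at most $2^d$ types. Fix one of them.

Call a move of II *full* if the name is Low at every level at which that move is pending. Call a move of I *full* if the name is Up at every such level. Full moves of different players are never pending together, so one is disclosed before the other is made. Hence the full moves form a chain.

We bound, at each event, the number of children of a call that agree with the type. When a move is made, this number is at most $T$. When a full move $e$ is disclosed, it is at most $b_e$.

Suppose that a move $e$ of II which is not full is disclosed. If the current procedure is Up, there is one child. If it is Low, the name changed from Up to Low while $e$ was already pending. Such a change occurs only in the mirror image of step (iv), where $q$ is thinned. From then on every conditional law of $e$ has at most $T$ atoms. This property survives conditioning on the first coordinate, appending a coordinate, and further thinning. So there are at most $T$ children. Moves of I are symmetric.

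Thus each type has at most $T^d\cdot T^d\Lambda$ leaves. □

**Theorem 1.** Let $0<\varepsilon<1$ and $T=\lceil 2\cdot4^dd^2\varepsilon^{-2}\ln B\rceil$. For every schedule as in Section 1,

$$R(\varepsilon)\le\lceil3\varepsilon^{-2}\rceil(2T^2)^d\Lambda .$$

Moreover, each player has an $\varepsilon$-optimal mixed strategy that can be carried out with at most $d(2T^2)^d\Lambda$ evaluations of $S$ during the play.

*Proof.* For this $T$ we have $\varepsilon_d\le\varepsilon/2$. The output of $\mathrm{Low}_0$ is a number in $[0,1]$, and Lemmas 3 and 4 give

$$s^*-\varepsilon/2\le\mathsf E\,\mathrm{Low}_0\le s^* .$$

By Chebyshev's inequality, the average of $\lceil3\varepsilon^{-2}\rceil$ independent runs lies within $\varepsilon/2$ of its mean with probability at least $2/3$. Lemma 5 bounds the cost.

The rule of Lemma 3 guarantees I an expected payoff of at least $s^*-\varepsilon/2$. It executes $d$ loops, each of which is part of a possible run of $\mathrm{Low}_0$, so Lemma 5 applies to each. Player II uses the mirror image. □

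**Remark 2.** The proofs use only the mean and the range of the number returned at level $2d$. Theorem 1 therefore remains true if each evaluation gives an independent unbiased estimate of $S$ with values in $[0,1]$.

## 3. LOWER BOUNDS

We use a form of the simulation argument of Gavinsky, Lee, Santha and Sanyal [16]. Let $(\mu_z)$ be a finite family of laws on finite arrays. A *responder* holds a secret $z$ and answers adaptive queries with the same joint law as a random array from $\mu_z$ would. It makes no use of $z$ until some query, at which it *opens* the secret.

The family is *$Q$-hard* if it has a responder such that, for every randomized questioner,

$$\mathsf P(\text{the secret is opened})\le Q^{-1}\,\mathsf E(\text{number of queries}).$$

Queries are counted up to and including the opening.

**Lemma 6.**

(a) If $(\mu_0,\mu_1)$ is $Q$-hard, then finding $z$ with probability at least $2/3$ in both cases takes at least $Q/3$ queries.

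(b) Replace every entry $a$ of a $Q$-hard family by an independent array of law $\nu_a$, where $(\nu_a)$ is $Q'$-hard. The resulting family is $QQ'$-hard.

(c) Suppose that the array has $b$ parts and, for every $z$, agrees with one fixed array outside a uniformly random part. Then the family is $b/2$-hard.

(d) Let $n\ge4$ be a power of 4. The pair consisting of a uniformly random bijection and a uniformly random two-to-one map, from one $n$-element set into another, is $\sqrt n/2$-hard.

*Proof.* (a) The runs for $z=0$ and $z=1$ coincide until the opening. So the opening has probability at least $1/3$.

(b) Use one outer responder and an independent inner responder for every entry. When an inner responder opens its secret, obtain that secret by a query to the outer responder. The answers have the correct law, as one sees by replacing first the outer responder and then each inner one by an array drawn in advance.

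Stop at the outer opening. For each responder, the rest of the system acts as a questioner. Hence the probability of the outer opening is at most $1/Q$ times the expected number of inner openings. That expectation is at most $1/Q'$ times the expected total number of queries.

(c) Choose the special part, answer from the fixed array, and open when the special part is first queried. Given its own random choices, the questioner follows a fixed list until the opening. If the list meets $t$ parts, the opening has probability $t/b$. The expected number of queries is at least $\sum_{j=0}^{t-1}(1-j/b)\ge t/2$.

(d) Draw a uniform perfect matching of the domain. Answer each new point by a uniformly random unused label, and open when the partner of an earlier point is queried. From then on, partners receive equal labels in the two-to-one case and distinct labels in the other case.

Before the opening the answers are independent of the matching. So we may suppose that the questioner follows a fixed list of $t$ distinct points. Any $s$ points contain a matched pair with probability at most $s(s-1)/(2(n-1))$. Take $s=\min(t,\sqrt n)$. The opening has probability at most $s/\sqrt n$, and the expected number of queries is at least $s/2$. □

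**Theorem 2.** For every schedule as in Section 1 and every $0<\varepsilon<1/4$,

$$R(\varepsilon)\ge\frac{\Lambda}{3\cdot2^d},\qquad D(\varepsilon)>\frac{B}{(4d+4)^{d+1}} .$$

*Proof.* Take a chain of weight $\Lambda$, and let $S\in\{0,1\}$ depend only on its moves. Both players can use backward induction along the chain, so $s^*$ is a nested maximum and minimum of $S$.

At a move $e$ of I, encode the bit 0 by $b_e$ zeros, and the bit 1 by a single one in a uniformly random place. At a move of II, exchange the roles of 0 and 1. Compose these encodings along the chain. By Lemma 6(b, c) we obtain a $2^{-d}\Lambda$-hard pair of random payoffs with values 0 and 1. Lemma 6(a) gives the first bound.

For the second bound, number the moves $1,\dots,d$ in the order in which they are made. Put $\gamma=1/(4d+4)$ and $\theta_e=\gamma^{d+1-e}$ for $0\le e\le d$. Consider a deterministic algorithm that makes at most $\theta_0B$ queries, all distinct.

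For a play $\omega$, let $C_e(\omega)$ be the set of plays that agree with $\omega$ in move $e$ and in all moves known to its owner when he makes it. Let $C_0(\omega)$ be the set of all plays. Let $t_e(\omega)$ be the first time at which more than a fraction $\theta_e$ of $C_e(\omega)$ has been queried, the current query included. If there is no such time, put $t_e(\omega)=\infty$. In particular $t_0=\infty$.

When $\omega$ is queried at time $t$, take the least $e$ with $t_e(\omega)\le t$. Answer 0 if $e$ belongs to I, and 1 if it belongs to II. If there is no such $e$, answer arbitrarily.

After the algorithm stops, put $S=1$ on all unqueried plays. Let I choose all his moves independently and uniformly, let II use any pure strategy, and let $\omega$ be the resulting play.

For a move $e$ of I, let $e'<e$ be the last move of II disclosed before $e$ is made, with $e'=0$ if there is none. Given $C_{e'}(\omega)$, the moves of I that are not fixed in this set are still independent and uniform. Thus $C_e(\omega)$ is a uniformly random member of a partition of $C_{e'}(\omega)$ into equal parts. Before time $t_{e'}$, at most a fraction $\theta_{e'}$ of $C_{e'}(\omega)$ was queried. Markov's inequality gives

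$$\mathsf P(t_e<t_{e'})\le\theta_{e'}/\theta_e\le\gamma .$$

Similarly, let $l$ be the last move of II, or 0 if he has none. Then $\omega$ is uniform in $C_l(\omega)$, so it was queried before time $t_l$ with probability at most $\theta_l\le\gamma$.

With probability at least $3/4$ none of these events occurs. Suppose this is so and $\omega$ was queried at time $t$. Then $t_l\le t$, so there is a least $e$ with $t_e\le t$. This move cannot belong to I, since then $t_{e'}\le t_e\le t$ with $e'<e$. So the answer was 1. It follows that $s^*\ge3/4$.

By symmetry, putting $S=0$ on the unqueried plays gives $s^*\le1/4$. The algorithm returns the same number for both payoffs and fails on one of them. □

Theorems 1 and 2 together prove (2).

## 4. DEPENDENCE ON THE PRECISION

A *stage game* consists of $H\ge1$ rounds. In each round both players make one move, and both moves are then disclosed before the next round. A move may have a single value, so alternating moves are included. If $N_i$ is the larger of the two numbers of values in round $i$, then $\Lambda=N_1\cdots N_H$.

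The next lemma uses the square-root potential of Audibert and Bubeck [17]. The queried action is drawn separately from the played one, as in [18].

**Lemma 7.** Let $A$ be a real matrix with at most $N$ rows and at most $N$ columns. Suppose that for each entry we can draw independent unbiased samples $Z$ with $\mathsf EZ^2\le V$, where $V\ge1$. For $0<\delta\le1$, the value of $A$ can be estimated with root mean square error at most $22V\delta$ from $3\lceil N\delta^{-2}\rceil$ samples.

*Proof.* Repeat rows and columns so that $A$ is $N\times N$. Truncate the samples to $[-1/\delta,1/\delta]$. This changes each mean, and hence the value, by at most $V\delta$. From now on $A$ denotes the matrix of the new means, $a^*$ its value and $p^*$ an optimal row strategy. Put

$$n=\lceil N\delta^{-2}\rceil,\qquad \lambda=\frac{\delta}{2\sqrt N},\qquad K(p',p)=\sum_i\frac{\big(\sqrt{p'(i)}-\sqrt{p(i)}\big)^2}{\sqrt{p(i)}} .$$

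The function $K$ is the Bregman divergence of $-2\sum_i\sqrt{p(i)}$.

Start with uniform $p_1$ and $q_1$. At step $t\le n$, draw a row $i\sim\tilde p_t=(p_t+p_1)/2$, a column $j\sim q_t$, and a sample $Z$ of $A_{ij}$. Let $g_t$ have coordinate $Z/\tilde p_t(i)$ at $i$ and zeros elsewhere. Its conditional mean given the past is $Aq_t$. Let $p_{t+1}$ maximize $\lambda\langle p,g_t\rangle-K(p,p_t)$ over the simplex. The maximizer has positive coordinates.

Update $q_t$ in the same way for the matrix $-A^{\mathsf T}$, using a second sample. Take a third sample at a row drawn from $p_t$ and a column drawn from $q_t$. The estimate is the average of the third samples.

Since $\tilde p_t(i)\ge\sqrt{p_t(i)/N}$, the number $a=\lambda\sqrt{p_t(i)}\,g_t(i)$ satisfies $|a|\le1/2$. Write $\sqrt{p_{t+1}(i)}=(1+s)\sqrt{p_t(i)}$. Then

$$\lambda\langle p_{t+1}-p_t,g_t\rangle-K(p_{t+1},p_t)\le\sqrt{p_t(i)}\,\big(a(2s+s^2)-s^2\big)\le2a^2\sqrt{p_t(i)} .$$

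The optimality condition for $p_{t+1}$ gives

$$\lambda\langle p^*-p_{t+1},g_t\rangle\le K(p^*,p_t)-K(p^*,p_{t+1})-K(p_{t+1},p_t).$$

Put $r_t=2\lambda p_t(i)^{3/2}g_t(i)^2$ and $W_t=r_t-\langle p^*-p_t,g_t\rangle$. Add the two inequalities and sum over $t$. Since $K(p^*,p_1)\le2\sqrt N$, we obtain

$$\sum_tW_t\ge-4N/\delta .$$

Let $\mathsf E_t$ denote expectation given the past. From $\tilde p_t\ge p_t/2$ we get $r_t\le2|Z|$ and $\mathsf E_tr_t\le4\lambda V\sqrt N=2V\delta$. From $\tilde p_t\ge1/(2N)$ we get $\mathsf E_t\langle p^*-p_t,g_t\rangle^2\le4NV$. Therefore

$$\mathsf E_tW_t\le2V\delta-a^*+p_t^{\mathsf T}Aq_t,\qquad\mathsf E_tW_t^2\le16NV .$$

It follows that

$$a^*-\frac1n\sum_tp_t^{\mathsf T}Aq_t\le2V\delta+4\delta+\Big|\frac1n\sum_t(W_t-\mathsf E_tW_t)\Big| .$$

Martingale differences are orthogonal, so the right side has $L^2$ norm at most $10V\delta$. The column player gives the same bound for the opposite difference. The third samples add an error of at most $V\delta$, and so does the truncation. □

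We apply the lemma recursively through randomized multilevel estimators [19]. Such estimators have been nested before, for iterated expectations [20].

**Theorem 3.** For every $\kappa>2$ there is a constant $C_\kappa$ such that, for all stage games with $H$ rounds and all $0<\varepsilon<1$,

$$R(\varepsilon)\le C_\kappa^H\Lambda\,\varepsilon^{-\kappa}.$$

*Proof.* Say that a game has *cost $M$* if, for every $\varepsilon\in(0,1]$, its value has an estimator in $[0,1]$ with root mean square error at most $\varepsilon$ and at most $M\varepsilon^{-\kappa}$ expected evaluations. A game with no rounds has cost 1.

Suppose that all subgames after the first round have cost $M$. We show that the whole game has cost $O(N_1M)$. Throughout, the implied constants depend only on $\kappa$.

Let $\delta=2^{-n}$ and $\theta=(\kappa-2)/2$. Fix a subgame. Let $E_l$ and $E_l'$ be runs of its estimator with error $2^{-l}$, and put $E_0'=0$. Define

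$$Z=\sum_{l=1}^n\frac{\xi_l}{\pi_l}\,(E_l-E_{l-1}'),\qquad\pi_l=\min\{1,\,4^{-l}2^{\theta(n-l)}\},$$

where $\xi_l\in\{0,1\}$ has mean $\pi_l$ and all variables are independent. A term is computed only if $\xi_l=1$.

Then $\mathsf EZ=\mathsf EE_n$ is within $\delta$ of the value of the subgame, and

$$\mathsf EZ^2\le1+9\sum_l\frac{4^{-l}}{\pi_l}\le1+9\sum_l\big(4^{-l}+2^{-\theta(n-l)}\big)\le V,$$

where $V$ depends only on $\kappa$. The expected number of evaluations for $Z$ is at most

$$2M\sum_l\pi_l2^{\kappa l}\le2M\,2^{\theta n}\sum_{l\le n}2^{\theta l}=O(M\delta^{2-\kappa}).$$

The value of the whole game is the value of the matrix of subgame values. Apply Lemma 7 with the samples $Z$, and project the result to $[0,1]$. The error is at most $23V\delta$, and the expected number of evaluations is $O(N_1M\delta^{-\kappa})$. Choosing $\varepsilon/(46V)<\delta\le\varepsilon/(23V)$ completes the induction step.

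Finally, run the estimator with error $\varepsilon/3$, and stop it at nine times the bound on its expected number of evaluations. It fails with probability at most $2/9$. □

**Remark 3.** Let each player have $b$ options in every round. The tree branches $b^2$ ways per round. For fixed $\varepsilon<1/4$, Theorem 3 with $\kappa=3$ and Theorem 2 place the lower and upper limits of $R(\varepsilon)^{1/H}$, as $H\to\infty$, between two absolute constant multiples of $b$.

With lags, no fixed exponent of $1/\varepsilon$ suffices.

**Theorem 4.** For every $m\ge1$ there are a schedule with $d=6m$ moves and a number $\varepsilon(m)>0$ with the following property. If $0<\varepsilon<\varepsilon(m)$ and every move has $b\ge1/\varepsilon$ values, then

$$R(\varepsilon)\ge\Lambda\,\varepsilon^{-d/18}.$$

*Proof.* The schedule consists of $m$ consecutive blocks. In a block, I has moves $x_1,x_2,x_3$ and II has moves $y_1,y_2,y_3$. The events are:

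1. make $x_1,y_1,y_2$, then disclose $y_1$;
2. make $x_2,x_3$, then disclose $x_1,x_2$;
3. make $y_3$, then disclose $x_3,y_2,y_3$.

A chain contains at most one of $x_i,y_i$ for each $i$, so $\Lambda=b^{3m}$.

Let $L\ge2$ be even, with $n=2^L\le b$. Put $b'=\lfloor b/(2L)\rfloor$ and $[a]=\{1,\dots,a\}$. We use the ranges

$$x_1\in[n],\quad x_2,y_1\in[b],\quad x_3,y_2\in\{0,1\}^L,\quad y_3=(j,c,i)\in[L]\times\{0,1\}\times[b'].$$

Duplicating values enlarges each range to size $b$ without changing the value of the game.

By induction on $m$ we encode a bit $z$ by a random real payoff whose value is 0 if $z=1$ and at most $-1$ if $z=0$. For $m=0$ take the constant $z-1$. For $m\ge1$ compose the following five encodings.

(a) Replace $z$ by $b$ bits indexed by $y_1$. They all equal 1 if $z=1$. If $z=0$, exactly one of them, chosen uniformly, equals 0.

(b) Replace each of these bits by a uniformly random map $\varphi:[n]\to\{0,1\}^L$, bijective for the bit 1 and two-to-one for the bit 0.

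(c) Replace each label $\varphi(x_1)$ by bits indexed by $(x_2,j,c)$. For this, draw a uniform key in $[b]$. The bit equals 1 exactly when $x_2$ is the key and $c$ is the $j$th digit of $\varphi(x_1)$.

(d) Replace each of these bits by $b'$ bits indexed by $i$, as in (a).

(e) Replace each resulting bit, now indexed by $(y_1,x_1,x_2,y_3)$, by a payoff $S'_{y_1x_1x_2y_3}$ for the remaining $m-1$ blocks that encodes it.

With $x_3(j)$ denoting the $j$th digit of $x_3$, put

$$S=1-n\,\mathbf 1\{y_2=x_3\}+4L\,\mathbf 1\{x_3(j)=c\}\,S'_{y_1x_1x_2y_3}. \tag{6}$$

No move is pending after the first block. So in computing the value we may replace each $S'$ by its value, which is either 0 or at most $-1$.

Let $z=1$. Player I takes $x_1$ uniform. After seeing $y_1$, he takes the key as $x_2$ and puts $x_3=\varphi(x_1)$. Then $x_3$ is uniform and independent of $y_2$, and the last term of (6) vanishes. So he obtains 0. Player II holds him to 0 by choosing $y_2$ uniformly.

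Let $z=0$. Player II chooses the $y_1$ whose map is two-to-one, and takes $y_2$ uniform on the range of that map. He takes $(j,c)$ uniform and, knowing $x_1$ and $x_2$, lets $i$ point to the zero in (d) if there is one. The triple $(x_1,x_2,x_3)$ is independent of $(y_2,j,c)$, and we condition on it.

If $x_2$ is the key and $x_3=\varphi(x_1)$, the first two terms of (6) have mean $-1$. Otherwise, for some $j$, the bit of (c) at $(x_2,j,x_3(j))$ is 0. Player II selects this pair $(j,c)$ with probability $1/(2L)$, so the last term has mean at most $-2$. In both cases the expected payoff is at most $-1$.

By Lemma 6, each block multiplies the hardness by

$$\frac b2\cdot\frac{\sqrt n}2\cdot\frac b2\cdot\frac{b'}2\ge\frac{b^3\sqrt n}{64L},$$

starting from hardness 1 at $m=0$. One evaluation of $S$ takes at most one query to the composed array.

By (6), $|S|\le2n(4L)^m$. After rescaling to $[0,1]$, any precision $\varepsilon<1/(8n(4L)^m)$ determines $z$. For such $\varepsilon$,

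$$R(\varepsilon)\ge\frac\Lambda3\Big(\frac{\sqrt n}{64L}\Big)^m .$$

Take the largest admissible even $L$. Then $n\le1/\varepsilon\le b$, and $n=\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$. The bound becomes $\Lambda\varepsilon^{-m/2+o(1)}$, which exceeds $\Lambda\varepsilon^{-m/3}$ for small $\varepsilon$. □

We return to continuous variables, as in [1]. Fix a schedule and let move $e$ range over $[0,1]^{n_e}$. Let $S$ take values in $[0,1]$ and be 1-Lipschitz in the maximum norm. Mixed strategies are finite mixtures of pure ones. Put

$$\nu=\sum_en_e,\qquad\chi=\max_{\text{chains }C}\sum_{e\in C}n_e .$$

**Corollary.** These games have a value. As $\varepsilon\to0$, finding it within $\varepsilon$ takes $\Theta(\varepsilon^{-\nu})$ evaluations deterministically. The randomized number is $\Omega(\varepsilon^{-\chi})$ and $O(\varepsilon^{-\chi-4d-3})$. For stage games it is $O(\varepsilon^{-\chi-\kappa})$ for every $\kappa>2$. The constants may depend on $d$, the dimensions and $\kappa$.

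*Proof.* Restrict all moves to a grid of mesh $\delta$, where $1/\delta$ is an integer. Either player can follow an optimal grid strategy and round the disclosed moves, losing at most $\delta/2$. So the value exists and is within $\delta/2$ of the grid value. With $\delta$ of order $\varepsilon$, full evaluation of the grid and Theorems 1 and 3 give the upper bounds.

For the lower bounds, let $A$ be any payoff on the grid with values in $[0,1]$. For a play $\omega$, let $\bar\omega$ be a nearest grid play, and let $r_e$ be the distance of move $e$ from its grid. Put

$$G(\omega)=A(\bar\omega)\big(\delta-2\max_er_e\big)-2\sum_{e\text{ of I}}r_e+2\sum_{e\text{ of II}}r_e .$$

This function is $(2d+2)$-Lipschitz, and each of its values needs one value of $A$. If I stays on the grid, then $G(\omega)\ge\delta A(\bar\omega)$. If II stays on the grid, the reverse inequality holds. Hence the value of $G$ is $\delta$ times the value of $A$.

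The payoff $S=\frac12+G/(2d+2)$ is admissible. Take $1/\delta=\lfloor1/(16(d+1)\varepsilon)\rfloor$. An estimate of the value of $S$ within $\varepsilon$ then gives the value of $A$ within $1/8$, and Theorem 2 applies. □

**Remark 4.** All bounds count evaluations of the payoff only. The constant $C_d$ obtained in (2) is $2^{O(d^2)}$. The worst exponent of $1/\varepsilon$ is determined only up to a constant factor: when 6 divides $d$, it lies between $d/18$ and $4d+2$.

**Remark 5.** Lemma 2 uses the order of disclosure. If a later move is disclosed before an earlier one, it can signal the earlier move, and the recursion for $\Psi_t$ no longer describes a best response. We do not know whether the randomized upper bound in (2) holds for such games.
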